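# Matching bounds on the cost of unknown Lipschitz constants in the index scheme for problems with partially defined constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies Lipschitz global optimization on an $N$-dimensional cube with $m\ge1$ black-box constraints, where each function can be computed only if the preceding constraints hold. The goal is a feasible point as good as the best feasible node of a grid with step $\delta$. Suppose that a dyadic index branch-and-bound method, given valid Lipschitz constants with a safety factor of three, finishes after $n$ subdivisions. We determine the worst-case number of trials needed without the constants, for fixed $N,m$ and $c_0\log_2(1/\delta)\le n\le\delta^{-N/2}$, where $c_0$ is a constant. For $n\ge\log_2^{m+2}(1/\delta)$ its exact order is $n\log n\,\log^m(1/\delta)$. Over the whole range it is, up to logarithmic factors, a power of $n$ given by an explicit linear program, and the largest exponent is $(2m+7)/6$. One deterministic algorithm with no tuning parameters attains all these bounds. The lower bounds hold for every randomized method.

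## 1 Introduction

In many design problems, a characteristic of the modeled object is undefined when an earlier requirement is violated. The index scheme [14] handles such problems by checking the constraints in a fixed order and ending a trial at the first violation. Each function is treated separately, so a problem with $m$ constraints involves $m+1$ Lipschitz constants.

If the constants are known, one can apply branch-and-bound methods [8,10]. Otherwise the usual options are:

- a global estimate of each constant, multiplied by a reliability parameter [14];
- local estimates in different subdomains [11];
- several estimates used simultaneously [4,5,6].

Strongin, Barkalov and Bevzuk [13] combined the index scheme with two estimates of each constant. The larger one is intended to secure convergence and the smaller one to save trials, and their experiments show such savings. This raises a quantitative question. How close can a method that combines estimates come to an index method that is given the right constants?

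For unconstrained problems with a known constant, the cost of certifying a solution is characterized for individual problems [1,3,15]. Without the constant, the corresponding convergence rates can be attained up to logarithmic factors [2], improving on [7]. For constrained problems with unknown constants, the methods of [9,11,13,14] come with convergence results. We know of no published matching bounds on the number of trials when the constraints are partially defined.

This paper gives such bounds. Let $\delta=2^{-H}$ be the accuracy, and let $n$ bound the number of subdivisions made by the known-constant algorithm of Section 3. For fixed $N$ and $m$, and $c_0H\le n\le\delta^{-N/2}$, the optimal worst-case number of trials without the constants is as follows.

- If $n\ge H^{m+2}$, it has exact order $nH^m\log n$. The largest loss at a given accuracy is therefore a factor of order $\log^{m+1}(1/\delta)$, one logarithm for each constant.
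- In general it is $n^{1+\gamma(\eta)}$ up to logarithmic factors, where $H=n^\eta$ and $\gamma$ is the value of a linear program.
- If $H\ge n^{3/4}$, this power is $n^{(2m+7)/6}$. Each further constraint then costs a factor $n^{1/3}$, in every dimension.

The algorithm selects cells by Pareto dominance among the constants that they would require. Selection over all possible constants is the idea of DIRECT [4] and of Pareto–Lipschitzian optimization [6]. Here it is applied to vectors of constants and restricted by a rank condition.

The paper is organized as follows. Section 2 states the problem. Section 3 describes the algorithm with known constants and defines the measure of cost. Section 4 presents the new algorithm and proves the upper bounds. Section 5 constructs series of problems that give the lower bounds. Section 6 concludes.

## 2 Partially Defined Constraints and the Index Scheme

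Let $D=[0,1]^N$ carry the maximum norm, and let $m\ge1$. We consider the problem

$$\min\{\varphi(y): y\in D,\ g_j(y)\le0,\ 1\le j\le m\}.\tag{1}$$

Put $g_{m+1}=\varphi$. The function $g_j$ is defined only on the set $D_j$, where

$$D_1=D,\qquad D_{j+1}=\{y\in D_j: g_j(y)\le0\}.$$

A positive vector $L=(L_1,\dots,L_{m+1})$ is *valid* if each $g_j$ is $L_j$-Lipschitz on $D_j$. The *index* $\nu(y)$ is the largest $j$ with $y\in D_j$. A *trial* at $y$ returns $g_1(y),\dots,g_{\nu(y)}(y)$.

Fix $\delta=2^{-H}$ with an integer $H\ge1$. The points of $D\cap\delta\mathbb Z^N$ are called *nodes*. We assume that some node is feasible. Let $y^*$ be a best feasible node, and put $\varphi^*=\varphi(y^*)$. A method *solves* the problem when it makes a trial at a feasible point with $\varphi\le\varphi^*$.

This goal covers the reserved solutions of [13,14]. If $g_j(y)\le-L_j\delta$ for all $j\le m$, then a node nearest to $y$ is feasible, so $\varphi^*\le\varphi(y)+L_{m+1}\delta$.

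As in [13,14], a valid $L$ defines the function

$$\psi(y)=\begin{cases}g_\nu(y)/L_\nu,&\nu=\nu(y)\le m,\\ (\varphi(y)-\varphi^*)/L_{m+1},&\nu(y)=m+1.\end{cases}$$

Since $y^*$ is feasible,

$$\psi(y)\le\|y-y^*\|.\tag{2}$$

Throughout, $c$ denotes positive constants that depend only on $N$ and $m$ and may change from line to line. Logarithms are binary unless a base is shown. Vectors are compared coordinatewise, and an *antichain* is a set of pairwise incomparable vectors. We write $t_{\le l}=(t_1,\dots,t_l)$ for a prefix of $t$, and we put $d=m+1$.

## 3 Index Algorithm with Known Lipschitz Constants

A *cell* is a closed dyadic cube $Q\subseteq D$ with side $h(Q)=2^{-|Q|}>\delta$. The integer $|Q|$ is its *level*. To *divide* a cell is to cut it into $2^N$ equal cubes and make trials at all their vertices, which takes at most $3^N$ trials.

The search starts with trials at the vertices of $D$. A cell is *known* if it is $D$ or arose from a division. A known undivided cell is a *candidate*. Given a valid $L$, the algorithm repeats the following steps.

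**Step 1.** Drop every candidate $Q$ that has a vertex $x$ of index $j\le m$ with $g_j(x)>3L_jh(Q)$.

**Step 2.** For each remaining candidate $Q$, compute its characteristic: the maximum of $\varphi(x)-3L_{m+1}h(R)$ over all cells $R\supseteq Q$ and their feasible vertices $x$. An empty maximum is $-\infty$.

**Step 3.** Stop if no candidate remains, or if all characteristics exceed the best feasible value found. Otherwise divide a candidate with the least characteristic.

The factor 3 plays the role of the reliability parameter in [13,14].

Call a cell $Q$ *rejected* if $\psi(x)>3h(Q)$ at one of its vertices. Call it *essential* if no cell $R\supseteq Q$ is rejected. For a problem $P$, let $C(P,L)$ be the number of essential cells.

**Statement 1.** The algorithm solves $P$ and divides exactly the essential cells.

**Proof.** By (2), all cells containing $y^*$ are essential. Until a trial is made at $y^*$, one of them is a candidate with characteristic at most $\varphi^*$. After that trial, the best value found is $\varphi^*$. In both cases only essential cells are divided. All trial points are nodes, so the best value is never below $\varphi^*$. Hence the algorithm cannot stop while an essential candidate remains. ∎

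Let $\mathcal P(n,H)$ be the class of problems with $C(P,L)\le n$ for some valid $L$. Let $T(n,H)$ be the least $k$ for which some method solves every problem of this class within $k$ trials with probability at least $1/2$. The method knows $n$ and $H$ but not $L$. It may be randomized and may make trials anywhere in $D$.

**Note 1.** Every level contains an essential cell, so $H\le C(P,L)\le2^{NH}$.

**Note 2.** The quantity $T$ counts the trials needed to find a solution. Without global information, a method cannot in general recognize that it has found one [12].

## 4 Index Algorithm with All Lipschitz Constant Estimates

The new algorithm, denoted IA-AL, uses the same cells and needs only $\delta$ as input. Its iteration $k=1,2,\dots$ consists of the following steps.

**Step 1.** At the trial points $x$ with $\nu(x)\ge j$, put $z_j(x)=\max\{g_j(x),0\}$ for $j\le m$. At the feasible trial points put $z_{m+1}(x)=\varphi(x)-\bar\varphi$, where $\bar\varphi$ is the best feasible value found. Let $\mu_j$ be the largest of all the numbers

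$$0,\qquad z_j(x),\qquad |z_j(x)-z_j(x')|/\|x-x'\|\quad(x\ne x').$$

**Step 2.** For each known cell $Q$ and each $j\le m+1$, let $v_j(Q)$ be the least integer $v\ge0$ such that

$$z_j(x)\le2^v\mu_jh(R)\tag{3}$$

for all cells $R\supseteq Q$ and all their vertices $x$ of index $j$. Let $v_{m+2}(Q)$ be the maximum of $|R|+1$ over the cells $R\supseteq Q$ with a feasible vertex, or $0$ if there are none. Put $v(Q)=(v_1(Q),\dots,v_{m+2}(Q))$.

**Step 3.** Find the minimal elements among the vectors of the candidates. The *rank* of a vector $v$ is the number of divided cells $R$ with $v(R)\le v$.

**Step 4.** For each minimal vector of rank at most $k$, select and divide one candidate with this vector.

The number $2^{v_j(Q)}\mu_j$ is an estimate of $L_j$ large enough to keep $Q$ under consideration. The last coordinate accounts for the unknown difference $\bar\varphi-\varphi^*$.

We next define the exponent that governs the cost. For nonnegative $\alpha_1,\dots,\alpha_d$ and $\beta_1,\dots,\beta_d$ with $\beta_1=0$, put $\pi_0=0$ and

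$$\pi_l=\sum_{i=1}^{l}(\alpha_i-\beta_{i+1}-\dots-\beta_l)^+,\qquad\tau_l=\alpha_l+\beta_l,\tag{4}$$

where $a^+=\max\{a,0\}$. For $\eta\ge0$, let $\gamma(\eta)$ be the maximum of $\alpha_1+\dots+\alpha_d$ subject to

$$\tau_l\le\eta,\quad\pi_{l-1}+\tau_l\le1\quad(1\le l\le d),\qquad\pi_d=0.\tag{5}$$

With auxiliary variables for the positive parts, this is a linear program.

**Statement 2.** We have $\gamma(\eta)\le(2m+1)/6$, with equality for $\eta\ge3/4$.

**Proof.** Put $S=\sum\alpha_i$. The condition $\pi_d=0$ gives $\alpha_d=0$. We have $\alpha_1=\pi_1$, and the last two terms of $\pi_l$ give

$$\alpha_{l-1}+2\alpha_l\le\pi_l+\tau_l,\qquad2\le l\le d.$$

Adding these relations and using (5), we obtain $3S-\alpha_1\le d-1$. For $d=2$ this says $S\le1/2$, which is attained at $\alpha_1=\beta_2=1/2$.

Let $d\ge3$. For $l=3$ we may use the first and third terms of $\pi_3$ instead. This adds $\alpha_1-\tau_2$ to the left side and yields $3S-\tau_2\le d-1$. Since $\alpha_1+\tau_2\le1$, the two inequalities give $6S\le2d-1=2m+1$.

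For equality, take $\alpha_d=0$ and $\alpha_l=(1-\alpha_{l+1})/2$ for $l=d-1,\dots,3$. Then put

$$\alpha_2=\frac{1-\alpha_3}{3},\qquad\alpha_1=\frac12,\qquad\beta_2=\frac12-\alpha_2,\qquad\beta_l=\alpha_{l-1}\ \ (l\ge3).$$

Here $\pi_2=2\alpha_2$, $\pi_l=\alpha_l$ for $l\ge3$, and all $\tau_l\le3/4$. Also $\pi_{l-1}+\tau_l=1$ for $l\ge2$. Summing these equalities over $l\ge3$ gives $3(S-1/2)=d-2$, as required. ∎

**Statement 3.** IA-AL solves every problem of $\mathcal P(n,H)$ within $2n$ iterations.

**Proof.** Fix a valid $L$ with $C(P,L)\le n$. Consider an iteration before the problem is solved. Some candidate $Q^*$ contains $y^*$. The Lipschitz conditions and (2) give $\mu_j\le L_j$. They also give $z_j(x)\le L_jh(R)$ for the vertices $x$ of index $j$ of every $R\supseteq Q^*$. Hence $2^{v_j(Q^*)}\mu_j\le2L_j$.

We claim that every known cell $Q$ with $v(Q)\le v(Q^*)$ is essential. Let $x$ be a vertex of index $j$ of a cell $R\supseteq Q$. By (3), $z_j(x)\le2L_jh(R)$, so $\psi(x)\le2h(R)$ if $j\le m$.

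If $j=m+1$, comparison of the last coordinates gives a cell $R^*\supseteq Q^*$ that has a feasible vertex and satisfies $h(R^*)\le h(R)$. Applying (2) to that vertex shows that $\bar\varphi-\varphi^*\le L_{m+1}h(R)$. Thus $\psi(x)\le3h(R)$, and the claim follows.

Some minimal vector is at most $v(Q^*)$, and by the claim its rank is at most $n$. So each iteration $k\ge n$ divides a new essential cell until the problem is solved. Once all essential cells are divided, $y^*$ is a trial point. ∎

It remains to bound the number of cells selected in one iteration. The next statement is where the order of the constraints enters.

**Statement 4.** Let $j\le m+1$ and $a=v_j(Q)\ge1$. There are cells $R_1\supset\dots\supset R_a\supseteq Q$ of consecutive levels and a vertex $x$ of $R_a$ of index $j$ such that, for $1\le s\le a$,

$$2^{s-1}\mu_jh(R_s)<z_j(x)\le2^s\mu_jh(R_s),\tag{6}$$

$$v_j(R_s)\le s+1,\qquad v_i(R_s)=0\ \ (i<j).\tag{7}$$

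If $j\le m$, then all known cells contained in $R_1$ have the same coordinates $v_{j+1},\dots,v_{m+2}$.

**Proof.** The minimality of $a$ in (3) provides $R_a$ and $x$ satisfying (6) for $s=a$. Since $z_j(x)\le\mu_j$, we have $|R_a|\ge a$. The required ancestors therefore exist, and they satisfy (6).

Let $x'$ be a vertex of a cell $R\supseteq R_s$. If $\nu(x')=j$, then

$$z_j(x')\le z_j(x)+\mu_jh(R)\le(2^s+1)\mu_jh(R).$$

If $\nu(x')=i<j$, then $z_i(x)=0$ gives $z_i(x')\le\mu_ih(R)$. This proves (7).

For $j\le m$, a trial point of index greater than $j$ has $z_j=0$. It cannot lie in $R_1$, because $z_j(x)>\mu_jh(R_1)$. This proves the last assertion. ∎

The following counting bound uses two standard devices, dyadic regularization and deletion.

**Statement 5.** Let $n\ge2$ and $H=n^\eta$. Let $A\subset\mathbb Z^d$ be an antichain whose $i$th coordinate takes at most $T_i\le c\min\{H,n\}$ values. Suppose that

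$$\#\{t'_{\le l}: t'\in A,\ t'_{\le l}\le t_{\le l}\}\le cn/T_{l+1}\qquad(t\in A,\ 1\le l<d).\tag{8}$$

Then $|A|\le c\,n^{\gamma(\eta)}(\log n)^d$.

**Proof.** For $i=d,\dots,1$ in turn, group the prefixes of length $i-1$ by the dyadic size of their number of extensions to length $i$. Keep the group carrying the most vectors, and trim it so that each prefix has the same number $F_i$ of extensions. Altogether this reduces $|A|$ by a factor of at most $c(\log n)^d$ and preserves the hypotheses. Put $\alpha_i=\log_nF_i$, $\beta_1=0$, and $\beta_i=\log_n(T_i/F_i)$ for $i\ge2$.

Let $A_l$ be the set of remaining prefixes of length $l$, so that $|A_l|=F_1\cdots F_l$. The number of lines parallel to the $i$th axis that meet $A_l$ is at most

$$F_1\cdots F_{i-1}T_{i+1}\cdots T_l=|A_l|/r_i,\qquad r_i=n^{\alpha_i-\beta_{i+1}-\dots-\beta_l}.$$

Put $k_i=\lceil r_i/(2l)\rceil$. For $i=1,\dots,l$ in turn, delete the $k_i-1$ lowest remaining points from each such line, or all of them if there are fewer. At most half of $A_l$ is deleted.

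Take a surviving point. On its line in direction $l$, at least $k_l$ points at or below it survived the first $l-1$ deletions. From each of these continue in direction $l-1$, and so on. This produces $k_1\cdots k_l\ge(2l)^{-l}n^{\pi_l}$ distinct elements of $A_l$, each at most the chosen point.

Now (8) gives $n^{\pi_l+\tau_{l+1}}\le cn$ for $l<d$, and the antichain property gives $n^{\pi_d}\le c$. Together with the bounds on $T_i$, this shows that (5) holds up to an additive error $\kappa=c/\log n$.

Replace $\beta_i$ by $(\beta_i-\kappa)^+$ and $\alpha_i$ by $(\alpha_i-(d+1)\kappa)^+$. Every summand in (4) then decreases by at least $\kappa$ or becomes zero, so (5) holds exactly. The objective decreases by at most $d(d+1)\kappa$. Hence $F_1\cdots F_d\le cn^{\gamma(\eta)}$. ∎

**Theorem 1.** Let $n\ge2$ and $\eta=\log H/\log n$. IA-AL solves every problem of $\mathcal P(n,H)$ in at most

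$$c\,\min\left\{nH^m\log n,\ \ n^{1+\gamma(\eta)}(\log n)^{2m+2}\right\}$$

trials.

**Proof.** By Statement 3, it suffices to bound the number of vectors selected at an iteration $k\le2n$. These vectors form an antichain. All proper ancestors of a selected cell count toward its rank, so its level is at most $k$. Consequently all its coordinates are at most $\min\{H,2n+1\}$.

*The first coordinate.* Let $Q$ be selected, with $a=v_1(Q)\ge3$. Apply Statement 4 with $j=1$. Every trial point in $R_1$ has $z_1\le3\mu_1h(R_1)$, and $v_1(R_1)\le2$. Hence every known cell $R\subseteq R_1$ with $|R|\le|R_1|+a-3$ has $v_1(R)\le a-1$. Its other coordinates equal those of $Q$.

Since $v(Q)$ is minimal, no such $R$ is a candidate. By induction on the level, all subcells of $R_1$ down to level $|R_1|+a-3$ have been divided. They count toward the rank of $v(Q)$, so $a\le\log k+3$.

An element of an antichain is determined by all but its last coordinate. Thus at most $(\log k+4)(H+1)^m$ vectors are selected, which gives the first bound.

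*The remaining coordinates.* Fix $v_1$ and introduce

$$t_1=v_{m+2}-v_{m+1},\qquad t_i=v_{m+3-i}\quad(2\le i\le d).$$

Since $z_{m+1}\le\mu_{m+1}$, we have $0\le t_1\le v_{m+2}$. The inequality $t'\le t$ implies $v'\le v$, so the vectors $t$ also form an antichain.

Split it into at most $c(\log n)^m$ classes on which $T_i\le t_i+1<2T_i$ for $i\ge2$, with each $T_i$ a power of two. Put $T_1=\min\{H,2n+1\}+1$. We verify (8) within one class. Let $Q$ and $Q'$ be the selected cells corresponding to $t$ and $t'$, where $t'_{\le l}\le t_{\le l}$.

*Case $l\ge2$.* Put $j=m+2-l\le m$. The prefix $t'_{\le l}$ determines, and is determined by, the coordinates $v_{j+1},\dots,v_{m+2}$ of $Q'$. These coordinates are at most those of $Q$.

If $T_{l+1}\ge4$, apply Statement 4 to $Q'$ and $j$. The cells $R_s$ with $1\le s\le T_{l+1}-2$ are divided and satisfy $v(R_s)\le v(Q)$. Their coordinates after the $j$th are those of $Q'$, so different prefixes give different cells. The rank bound gives (8).

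If $T_{l+1}\le2$, take the largest cell $R\supseteq Q'$ whose coordinates after the $j$th equal those of $Q'$. Unless $R=D$, it has a vertex of index greater than $j$. Its parent then has $v_1=\dots=v_j=0$ and counts toward the rank of $v(Q)$. So there are at most $1+2^Nk$ prefixes.

*Case $l=1$.* For $T_2\le2$, inequality (8) follows from $T_1\le cn$. Otherwise apply Statement 4 to $Q'$ with $j=m+1$ and $a=t_2'\ge3$.

Every feasible trial point in $R_a$ has $z_{m+1}>2^{a-2}\mu_{m+1}h(R_a)$. By (3), the smallest cell that contains $Q'$ and has a feasible vertex therefore has level $|R_a|$ or $|R_a|+1$. It follows that

$$t_1'\in\{|R_s|-s+1,\ |R_s|-s+2\}.\tag{9}$$

For $1\le s\le T_2-2$ we obtain $v_{m+2}(R_s)\le t_1'+s\le t_1+t_2=v_{m+2}(Q)$. Together with (7), this shows that $R_s$ counts toward the rank of $v(Q)$.

The values of $z_{m+1}$ within a cell $R$ differ by at most $\mu_{m+1}h(R)$. So, by (6), a given cell can occur as $R_s$ for at most two consecutive values of $s$. By (9), it occurs for at most three values of $t_1'$. The rank bound again gives (8).

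Statement 5 now applies to each class. Summing over $v_1$, the classes and the iterations gives the second bound. ∎

## 5 Series of Hard Problems

We construct problems that give the same trial results except near one hidden node. Different constants direct the algorithm of Section 3 to different parts of $D$. A method without the constants has to search all these parts.

Let $A$ be a finite set of vectors $w$ with $d$ positive integer coordinates. Assign an integer $e(w)\ge0$ to each of them. Put $\lambda=64$ and

$$t_1=w_1-w_2+\max_{w'\in A}w_2',\qquad t_i=w_i\ \ (i\ge2),\qquad h_i=\lambda^{-(t_1+\dots+t_i)}.$$

Let $q$ be an integer, and assume that

$$t_1+\dots+t_d\le H/12\quad(w\in A),\qquad1\le q\le2^{H/2}.\tag{10}$$

Starting from $G_0=0$, define the cube $B_i=G_{i-1}+h_i[1,2]^N$ and let $G_i$ be its center. The cubes $B_1\supset\dots\supset B_d$ are dyadic. Each $B_i$ depends only on $t_{\le i}$, and different prefixes of length $i$ give disjoint cubes.

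For $1\le i\le m$, call $G_i$ a *gate of stage $i$*. All gates are nodes; let $\Gamma$ be their set. Let $K(w)$ be the cube of side $q\delta$ at the lowest corner of $B_d$. It lies in $B_d$ by (10). Put

$$g^0(y)=\min\Big\{\operatorname{dist}(y,\Gamma),\ \min_{w\in A}\big(\delta\lambda^{e(w)}+\operatorname{dist}(y,K(w))\big)\Big\}.$$

For $w\in A$ and a node $p\in K(w)$, define a problem $P(w,p)$ as follows. Put $\ell=\lambda^{e(w)}$. Primed quantities refer to an arbitrary $w'\in A$.

- The first constraint is $g_1(y)=\min\{g^0(y),\,3\ell\|y-p\|\}$. Thus $D_2=\Gamma\cup\{p\}$.
- At a gate $G_i'$, put $g_{m+2-i}=h_i'$ and set all earlier functions to zero. The gate has index $m+2-i$.
- At $p$, all constraints vanish and $\varphi(p)=-h_1$.

The only solution is $p$. The constants

$$L_1=3\ell,\qquad L_{m+2-i}=2\lambda^{w_{i+1}}\quad(1\le i\le m)\tag{11}$$

are valid. For $g_1$ this is clear. For $i\ge2$, the domain of $g_{m+2-i}$ meets each cube $B_i'$ only in its center and possibly in $p$. The divided difference between $G_i$ and $p$ is at most $h_i/h_{i+1}=\lambda^{w_{i+1}}$, and all others are at most $2$. For $\varphi$, the divided difference between $G_1$ and $p$ is at most $2\lambda^{w_2}$. All others are at most $4$, since distinct cubes $B_1'$ are separated by at least half the larger side.

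For the problem $P(w,p)$, call a gate $G_i'$ *exposed* if $i=1$ or $w'_{\le i}\le w_{\le i}$. Let $N_i$ be the number of exposed gates of stage $i$.

**Statement 6.** A method that solves each problem $P(w,p)$ with probability at least $1/2$ needs at least $|A|q^N/2$ trials. With the constants (11),

$$C(P(w,p),L)\le c\,\ell^N\sum_{i=1}^mN_i\big(w_{i+1}+e(w)\big)+c\sum_{w'\in A,\ w'\le w}\Big(q^N\lambda^{-N(e(w')-e(w))}+H\ell^N\Big).\tag{12}$$

**Proof.** Since $g^0(y)\le\delta\ell+\|y-p\|$, we have $g_1=g^0$ outside the open cube of radius $\delta/2$ around $p$. Trials outside that cube return default results that do not depend on $(w,p)$. There are at least $|A|q^N$ such cubes, and they are disjoint.

Fix the random choices of a method and give it the default results. In $k$ trials it visits at most $k$ of the cubes, and it fails on the problems belonging to all the others. Averaging over the problems and the random choices proves the first assertion.

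Now let $Q$ be an essential cell of side $h$, and let $y\ne p$ be one of its vertices. Then $g^0(y)\le9\ell h$. We distinguish two cases.

1\. The minimum defining $g^0(y)$ is attained at some $K(w')$ with $w'\le w$. Then $h\ge\delta\lambda^{e(w')-e(w)}/9$, and for each $h$ there are at most $c(q\delta/h+\ell)^N$ such cells. Summing over the levels gives the second sum in (12).

2\. Otherwise $y$ is within $9\ell h$ of a point $y'$ that is a gate or lies in some $K(w')$ with $w'\not\le w$. Among the nested cubes containing $y'$, take the smallest whose center is an exposed gate. Denote that gate by $G=G_i'$. Then

$$\psi(G)=\tfrac12h_i'\lambda^{-w_{i+1}}\ \ (i\ge2),\qquad\psi(G)=\tfrac12\big(h_1'\lambda^{-w_2}+h_2\big)\ \ (i=1).\tag{13}$$

Let $\zeta$ be the largest power of two with $\zeta<\psi(G)/3$ and $\zeta\le h_i'/2$. By (13), $\zeta\ge h_i'\lambda^{-w_{i+1}}/12$.

If $y'\ne G$, then $y'\in B_{i+1}'$ and $w'_{\le i+1}\not\le w_{\le i+1}$. This means that $w'_{i+1}>w_{i+1}$, or that $i=1$ and $w_1'>w_1$. In the latter case $h_2\ge\lambda h_2'$. In both cases (13) gives $\psi(G)\ge32h'_{i+1}$, so $\zeta\ge4h'_{i+1}$. Therefore $\|y'-G\|\le\zeta/2$, whether or not $y'=G$.

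If $h\le\zeta$, the $2^N$ cells of side $\zeta$ with vertex $G$ are rejected. Then $\|y-G\|\ge\zeta$, and so $9\ell h\ge\zeta/2$. This last inequality also holds if $h>\zeta$. Consequently

$$\|y-G\|\le18\ell h,\qquad h\ge h_i'\lambda^{-w_{i+1}}/(216\ell).\tag{14}$$

If $h>h_i'$, replace $G$ by $G'_{i-1}$, which moves it by at most $2h$. For $i\ge2$ the new gate is exposed. The second inequality in (14) holds for it because $w_i'\le w_i$. Repeat until $h\le h_i'$ or the origin is reached.

In the end $Q$ is within $c\ell h$ of the origin or of an exposed gate. Each of these points accounts for at most $c\ell^N$ cells per level. An exposed gate of stage $i$ accounts for at most $c(w_{i+1}+e(w))$ levels, which gives the first sum in (12). The origin accounts for at most $H$ levels, which the term $w'=w$ of the second sum covers. ∎

**Theorem 2.** There is $c_0=c_0(N,m)$ with the following property. If $c_0H\le n\le2^{NH/2}$ and $\eta=\log H/\log n$, then

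$$T(n,H)\ge c\,n^{1+\gamma(\eta)}.$$

If in addition $n\ge H^{m+2}$, then

$$T(n,H)\ge c\,nH^m\log n.$$

**Proof.** We first choose a small constant $\sigma>0$ and then a large $c_0$, which forces both $H$ and $n$ to be large. In the upper estimates below, $c$ does not depend on $\sigma$. Put $q=\lfloor(\sigma n)^{1/N}\rfloor$.

*The first bound.* Take an optimal solution of (5). We may assume $\beta_2\le\alpha_1$, because lowering $\beta_2$ to $\alpha_1$ changes no $\pi_l$.

We may also assume $\tau_2\le\alpha_1$. Indeed, replacing $(\alpha_1,\alpha_2)$ by $(\alpha_2+\beta_2,\ \alpha_1-\beta_2)$ exchanges $\tau_1$ and $\tau_2$. It preserves the objective, the sum $\pi_1+\tau_2$, and all $\pi_l$ with $l\ge2$.

For $i<l$, let $\theta_{il}$ be the decrease of the $i$th summand in passing from $\pi_{l-1}$ to $\pi_l$. Since $\pi_d=0$,

$$0\le\theta_{il}\le\beta_l,\qquad\sum_{l>i}\theta_{il}=\alpha_i,\qquad\sum_{i\le l<r}\theta_{ir}=\pi_l.$$

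Put $q_{il}=\lceil\sigma n^{\theta_{il}}\rceil$ and $F_i=\prod_{l>i}q_{il}$. Consider all arrays of digits $0\le x_{il}<q_{il}$. Let $x_i\in[0,F_i)$ be the mixed-radix number with digits $x_{i,i+1},\dots,x_{id}$, the first being the most significant; in particular $x_d=0$. Let $A$ consist of the vectors

$$w_l=1+x_l+F_l\sum_{i<l}(q_{il}-1-x_{il}),\qquad1\le l\le d,$$

and put $e(w)=0$.

We claim that $w'_{\le l}\le w_{\le l}$ implies $x'_{ir}=x_{ir}$ for $i<r\le l$, and $x_i'\le x_i$ for $i\le l$. This is clear for $l=1$. If it holds for $l-1$, then $x'_{il}\le x_{il}$ for every $i<l$. A strict inequality here would give $w_l'>w_l$. So these digits agree, and then $x_l'\le x_l$. The claim follows.

Thus $A$ is an antichain with $|A|=\prod q_{il}\ge\sigma^{d^2}n^{\gamma(\eta)}$. Moreover,

$$w_l\le c(1+\sigma n^{\tau_l}),\qquad N_l\le c(1+\sigma n^{\pi_l}).$$

For $l\ge2$, the bound on $N_l$ follows from the claim. For $l=1$, it follows from $N_1\le\max w_1+\max w_2$ and $\tau_2\le\alpha_1$.

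By (5), $\sum t_i\le c(1+\sigma H)$, so (10) holds. By (5) and (12), $C\le c(\sigma n+H)\le n$. All the problems therefore belong to $\mathcal P(n,H)$, and Statement 6 gives the first bound.

*The second bound.* Put $J=\lfloor\sigma H\rfloor$ and $E=\lfloor\sigma\log n\rfloor$. Let $w_1,\dots,w_m$ range over $1,\dots,J$, and let $e$ range over $0,\dots,E$. Define

$$w_d=mJ+E+1-e-(w_1+\dots+w_m),\qquad e(w)=e.$$

Then $|A|=J^m(E+1)$. Condition (10) holds because $E\le\sigma NH/2$.

For $w'\le w$ we have $e(w')-e(w)=\sum_i(w_i-w_i')$. Hence the terms of (12) that contain $q^N$ sum to at most $cq^N\le c\sigma n$. The other terms sum to at most

$$c\lambda^{NE}|A|H\le c\,n^{6N\sigma+(m+1)/(m+2)}\log n.$$

For small $\sigma$ and large $n$, the total is at most $n$. Statement 6 gives the second bound. ∎

**Corollary.** For fixed $N$ and $m$, the following hold.

1. For large $H$, the maximum of $T(n,H)/n$ over $n$ has exact order $H^{m+1}=\log^{m+1}(1/\delta)$.
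2. For large $n$, the maximum of $T(n,H)$ over $H$ is $n^{(2m+7)/6}$, up to a factor $c(\log n)^{2m+2}$.

**Proof.** The upper bounds follow from Theorem 1, Note 1 and Statement 2. For the lower bounds, apply Theorem 2 with $n=\lfloor2^{NH/2}\rfloor$ and with $H=\lceil n^{3/4}\rceil$, respectively. ∎

**Note 3.** The sets $D_j$ with $j\ge2$ were made finite only for simplicity. One can subtract $\delta/4$ from $g_1$ and make the other functions constant on the resulting small cubes. The constants $L_2,\dots,L_{m+1}$ at most double, and the proof goes through with $\lambda=128$ and adjusted numerical factors.

## 6 Conclusion

For problems with partially defined constraints, we have determined the cost of unknown Lipschitz constants relative to the index algorithm of Section 3, in the range $c_0\log(1/\delta)\le n\le\delta^{-N/2}$. The bounds match up to a constant factor when $n\ge\log^{m+2}(1/\delta)$, and up to logarithmic factors otherwise. One algorithm attains them without knowing $n$ or any bound on the constants.

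The lower bounds apply to every rule for estimating the constants, including dual estimates and local tuning. None of these can stay within a constant factor of the known-constant algorithm on all problems. The loss becomes a power of $n$ only at very high accuracy, when $\log(1/\delta)$ is itself a power of $n$.

These are worst-case results, and their constants depend on $N$ and $m$. Directions for further work include a numerical study of IA-AL and a comparison with known-constant methods that use one trial to exclude distant cells.
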